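\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Htl}{\tilde H}
\newcommand{\Ftl}{\tilde F}
\newcommand{\ztl}{\tilde z}

\title{Nearly Tight Spectral Sparsification of Directed Hypergraphs\\ by Greedy Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oko, Sakaue, and Tanigawa proved that a weighted directed hypergraph with $n$ vertices, $m$ hyperarcs, and rank $r$ has an $\eps$-spectral sparsifier with $O(n^2\log^3(n/\eps)/\eps^2)$ hyperarcs, and that one can be found in $O(mr^2)$ time with high probability. Their proof uses a chaining argument, as do later improvements of the logarithmic factor. We give a short proof that needs only the Chernoff bound. Each hyperarc adds its weight to its least loaded vertex pair and is sampled once, with a probability read off from that load. A double integral over level sets then transfers a union bound to all real vectors. With high probability, the result is a sparsifier with $O(n^2\log n\log r/\eps^2)$ hyperarcs, and the running time is $O(mr^2)$ with unit-cost arithmetic. The same sampling lemma also proves the theorem for the original iterative algorithm, and gives size $O(n^2\log n/\eps^2)$ when that algorithm is run with smaller parameters. These size bounds were known; our contribution is the elementary proof.
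\end{abstract}

\section{Introduction}

Sparsification replaces a large combinatorial object by a reweighted part of it that behaves in almost the same way. For directed hypergraphs, which may have exponentially many hyperarcs, the quantity to be preserved is a nonlinear energy that extends the directed cut function.

Let $H=(V,F,z)$ be a \emph{directed hypergraph}. Thus every \emph{hyperarc} $f\in F$ has a non-empty tail $t(f)\subseteq V$, a non-empty head $h(f)\subseteq V$, and a weight $z_f\ge0$. Write $n=|V|$ and $m=|F|$, and let $r=\max_{f\in F}(|t(f)|+|h(f)|)$ be the \emph{rank}. The \emph{energy} of $x\in\R^V$ is
\[
 x^\top L_H(x)=\sum_{f\in F}z_f\max_{u\in t(f),\,v\in h(f)}(x_u-x_v)_+^2 ,
 \qquad (a)_+=\max\{a,0\}.
\]
An \emph{$\eps$-spectral sparsifier} of $H$ is a directed hypergraph $\Htl=(V,\Ftl,\ztl)$ with $\Ftl\subseteq F$ and
\[
 |x^\top L_{\Htl}(x)-x^\top L_H(x)|\le \eps\, x^\top L_H(x)\qquad\text{for every }x\in\R^V .
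\]

The first sparsifiers of polynomial size are due to Soma and Yoshida~\cite{SY19}. Kapralov et al.~\cite{KKTY21a} obtained a nearly quadratic bound for unweighted hypergraphs of constant rank. Oko, Sakaue, and Tanigawa~\cite[Theorem~1.1]{OST23} then showed that, for arbitrary weights and rank, $O(n^2\log^3(n/\eps)/\eps^2)$ hyperarcs suffice and can be found in $O(mr^2)$ time, with probability $1-O(1/n)$. This is nearly tight, since a complete bipartite digraph with all arcs oriented the same way cannot lose any of its $\Theta(n^2)$ arcs. Their proof repeatedly halves the hypergraph outside a coreset, and controls each round by discretizing energies and counting the outcomes scale by scale.

A second proof was found by Khanna, Putterman, and Sudan~\cite{KPS24}, who reduce the problem to undirected hypergraphs on $n^2+1$ vertices. The reduction is short, but it calls on the undirected theorem of Lee~\cite{Lee23} and Jambulapati, Liu, and Sidford~\cite{JLS23}. That theorem rests on balanced effective resistances and generic chaining. Liu and Zhang~\cite{LZ26} recently streamlined the chaining step and removed a factor of $\log r$. Table~\ref{tab:bounds} lists these results. We show that none of this machinery is needed for directed hypergraphs.

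\begin{table}[tb]
\centering
\caption{Nearly quadratic spectral sparsifiers of weighted directed hypergraphs.}\label{tab:bounds}
\begin{tabular}{lll}\toprule
Source & Size & Error analysis\\ \midrule
\cite{OST23} & $O(n^2\log^3(n/\eps)/\eps^2)$ & discretization and chaining\\
\cite{KPS24} with \cite{Lee23,JLS23} & $O(n^2\log n\log r/\eps^2)$ & generic chaining\\
\cite{LZ26} & $O(n^2\log n/\eps^2)$ & generic chaining\\
Theorem~\ref{thm:main} (one round) & $O(n^2\log n\log r/\eps^2)$ & Chernoff and union bounds\\
Theorem~\ref{thm:iter} (iterative) & $O(n^2\log n/\eps^2)$ & Chernoff and union bounds\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Main Result and Idea}

\begin{theorem}\label{thm:main}
Let $H$ be a weighted directed hypergraph with $n\ge2$ vertices, $m$ hyperarcs, and rank $r$, and let $\eps\in(0,1)$. With probability $1-O(1/n^2)$, Algorithm~\ref{alg:main} outputs an $\eps$-spectral sparsifier of $H$ with $O(n^2\log n\log r/\eps^2)$ hyperarcs. It always runs in $O(mr^2)$ time with unit-cost arithmetic.
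\end{theorem}

As $r\le 2n$, this gives the size, probability, and time guarantees of \cite[Theorem~1.1]{OST23}. The algorithm treats hyperarcs as jobs and ordered vertex pairs as machines, and sends each job to its least loaded machine. The logarithms of the loads telescope, which bounds the sample size. For the error, we apply the Chernoff bound to an explicit family of sets of hyperarcs and integrate the resulting inequalities. The whole proof is in Section~\ref{sec:main}.

\subsection{Additional Result}

The theorem in \cite{OST23} is stated for a particular iterative algorithm. Our sampling lemma covers that algorithm too, as we show in Section~\ref{sec:iter}. The proof of Theorem~\ref{thm:main} does not depend on that section.

\begin{theorem}\label{thm:iter}
Let $H$ and $\eps$ be as in Theorem~\ref{thm:main}. With probability $1-O(1/n)$, the algorithm of \cite{OST23}, with sufficiently large absolute constants, runs in $O(mr^2)$ time with unit-cost arithmetic and outputs an $\eps$-spectral sparsifier with $O(n^2\log^3(n/\eps)/\eps^2)$ hyperarcs. With the smaller parameters \textup{(b)} of Section~\ref{sec:iter}, the same holds with $O(n^2\log n/\eps^2)$ hyperarcs.
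\end{theorem}

\subsection{Related Work}

Several of our ingredients come from earlier work. Using one free coordinate for each ordered pair is the idea behind the reduction in \cite{KPS24}. The coresets of \cite{OST23} bound the energy from below by a weighted sum over pairs, a view made explicit in \cite{LZ26}; our loads serve the same purpose. The pair degrees that initialize the loads appear in \cite{SY19}. Distributing the weight of a hyperedge over its pairs in a balanced way goes back to Chen, Khanna, and Nagda~\cite{CKN20}, and is central to \cite{KKTY21b,Lee23,JLS23}. Our size estimate is a scalar version of the log-determinant argument for online sampling~\cite{CMP20,STY23}. Of our two integrations, one is the usual level-set formula for a Lov\'asz extension, and the other is analogous to the layering by edge strength of Bencz\'ur and Karger~\cite{BK96}. What we add is the observation that doing both at once leaves only a trivial counting problem (Lemma~\ref{lem:sampling}), and that greedy loads are balanced enough for this purpose.

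Two general theorems offer other routes to the size bound. In pair coordinates the energy is the Lov\'asz extension of a coverage function, and Quanrud~\cite{Qua24} sparsifies coverage functions through a theory of quotients of submodular functions. The energy is also the restriction of a sum of seminorms on $\R^{n^2}$, so the recent theorem of Basu et al.~\cite{BBC26} implies that sparsifiers of size $O(n^2/\eps^2)$ exist. We use neither result, and we do not reach the latter bound.

\section{Preliminaries}

We assume $n\ge2$ and discard hyperarcs of weight zero. Logarithms without a base are natural. Arithmetic operations, comparisons, and biased coin tosses take unit time.

As in \cite{OST23}, let $C(f)=t(f)\times h(f)$ and $C(F')=\bigcup_{f\in F'}C(f)$ for $F'\subseteq F$. The elements of $V\times V$ are called \emph{pairs}. Note that $|C(f)|\le r^2$ and $|C(F)|\le n^2$. For a nonnegative vector $y\in\R_+^{V\times V}$, put
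\[
 y(f)=\max_{e\in C(f)}y_e\qquad\text{and}\qquad Q_H(y)=\sum_{f\in F}z_f\,y(f).
\]
The choice $y_{(u,v)}=(x_u-x_v)_+^2$ gives $Q_H(y)=x^\top L_H(x)$. Hence $\Htl$ is an $\eps$-spectral sparsifier as soon as $|Q_{\Htl}(y)-Q_H(y)|\le\eps Q_H(y)$ for all $y\ge0$, and this is what we will prove.

We use the Chernoff bound in the following standard form. It follows, for example, from Bernstein's inequality~\cite[Chapter~2]{BLM13}, since the variance of the sum is at most $a\mu$.

\begin{proposition}\label{prop:chernoff}
If $X$ is a sum of independent random variables with values in $[0,a]$, and $\mu\ge\mathbb E X$ and $\delta\in(0,1]$, then $\mathbb P[\,|X-\mathbb EX|>\delta\mu\,]\le2\exp(-\delta^2\mu/(3a))$.
\end{proposition}

\section{Technical Overview}

This section is motivation only. Suppose that $y$ is the indicator of a set $A$ of $k$ pairs. Then $Q_H(y)$ is the weight of the hyperarcs $f$ for which $C(f)$ meets $A$. There are at most $n^{2k}$ such sets $A$. If every sampled hyperarc receives weight at most $b/\lambda$, where $\lambda\approx\eps^{-2}\log n$, a union bound gives error $\eps(Q_H(y)+bk)$ for all of them. In other words, each pair in $A$ pays $\eps b$ for its share of the union bound.

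In general the sampled weights have many scales, so we let each pair $e$ have its own price $\ell_e$, its \emph{load}. Lemma~\ref{lem:sampling} shows that the error is then at most $\eps(Q_H(y)+\sum_e\ell_ey_e)$ for all $y\ge0$, provided that a hyperarc's sampled weight is at most $\ell_e/\lambda$ for each of its pairs. The extra term is harmless if the loads arise by distributing each $z_f$ over $C(f)$. The sampling probability of $f$ is governed by its smallest load, so the natural place to put $z_f$ is its least loaded pair.

\section{Spectral Sparsification of Directed Hypergraphs}\label{sec:main}

\subsection{Algorithm Description}

Algorithm~\ref{alg:main} makes one pass over $F$ to initialize the loads and a second pass to update them and sample. The loads and the probabilities $p_f$ do not depend on the coin tosses.

\begin{algorithm}[htb]
\caption{Sampling by greedy load balancing.}\label{alg:main}
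\begin{algorithmic}[1]
\Require $H=(V,F,z)$ and $\eps\in(0,1)$
\If{$m\le n^2$} \Return $H$ \EndIf
\State $\lambda\gets162\,\eps^{-2}\log n$ and $\Ftl\gets\emptyset$
\State $\ell_e\gets r^{-2}\sum_{f:\,e\in C(f)}z_f$ for each $e\in C(F)$
\For{each $f\in F$, in any order}
 \State Let $e(f)$ be a pair in $C(f)$ of minimum current load
 \State $p_f\gets\min\{1,\ \lambda z_f/\ell_{e(f)}\}$
 \State $\ell_{e(f)}\gets\ell_{e(f)}+z_f$
 \State With probability $p_f$, independently, put $f$ in $\Ftl$ with weight $\ztl_f=z_f/p_f$
\EndFor
\State \Return $\Htl=(V,\Ftl,\ztl)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loads}
The final loads $\ell_e$ and the probabilities $p_f$ have the following properties.
\begin{enumerate}
\item $\sum_{e\in C(F)}\ell_ey_e\le2Q_H(y)$ for all $y\ge0$.
\item If $p_f<1$, then $z_f/p_f\le\ell_e/\lambda$ for all $e\in C(f)$.
\item $\sum_{f\in F}p_f\le\lambda n^2\log_2(1+r^2)$.
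\end{enumerate}
\end{lemma}

\begin{proof}
The first property follows from
\[
 \sum_{e\in C(F)}\ell_ey_e=\sum_{f\in F}z_f\Bigl(\frac1{r^2}\sum_{e\in C(f)}y_e+y_{e(f)}\Bigr)\le2\sum_{f\in F}z_f\,y(f).
\]
Let $a_f$ be the minimum load in $C(f)$ just before $f$ is processed. If $p_f<1$, then $z_f/p_f=a_f/\lambda$. Loads never decrease, so the second property holds. Finally, since $\lambda\ge1$ and $\min\{1,\tau\}\le\log_2(1+\tau)$ for $\tau\ge0$,
\[
 p_f\le\lambda\min\{1,z_f/a_f\}\le\lambda\bigl(\log_2(a_f+z_f)-\log_2a_f\bigr).
\]
The right-hand side is $\lambda$ times the increase of $\sum_e\log_2\ell_e$ caused by $f$. Over the whole run, $\ell_e$ gains at most $\sum_{f:\,e\in C(f)}z_f$, which is $r^2$ times its initial value. So $\sum_e\log_2\ell_e$ increases by at most $n^2\log_2(1+r^2)$ in total.
\end{proof}

The error is controlled by the next lemma, which holds for arbitrary positive loads.

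\begin{lemma}\label{lem:sampling}
Let $H=(V,F,z)$ be a directed hypergraph with $n\ge2$ vertices, let $\delta\in(0,1)$, and let $\lambda\ge18\,\delta^{-2}\log n$. Given numbers $\ell_e>0$ for $e\in C(F)$, put $b_f=\min_{e\in C(f)}\ell_e$. Let $\ztl_f$ $(f\in F)$ be independent random variables with $\mathbb E\ztl_f=z_f$ and $0\le\ztl_f\le b_f/\lambda$. Then, with probability at least $1-3/n^2$, all $y\ge0$ satisfy
\begin{equation}\label{eq:sampling}
 \Bigl|\sum_{f\in F}(\ztl_f-z_f)\,y(f)\Bigr|\le\delta\Bigl(\sum_{f\in F}z_f\,y(f)+\sum_{e\in C(F)}\ell_ey_e\Bigr).
\end{equation}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sampling}}

For $A\subseteq C(F)$ and $s\ge0$, let
\[
 F(A,s)=\{f\in F: C(f)\cap A\ne\emptyset\ \text{ and }\ b_f>s\}.
\]
We first show that, with probability at least $1-3/n^2$, all $A$ and $s$ satisfy
\begin{equation}\label{eq:test}
 \Bigl|\sum_{f\in F(A,s)}\frac{\ztl_f-z_f}{b_f}\Bigr|\le\delta\Bigl(\sum_{f\in F(A,s)}\frac{z_f}{b_f}+|A|\Bigr).
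\end{equation}
This is trivial when $F(A,s)$ is empty. Otherwise let $k=|A|\ge1$. The variables $\ztl_f/b_f$ lie in $[0,1/\lambda]$. Apply Proposition~\ref{prop:chernoff} with $\mu\ge k$ equal to the expression in parentheses. It shows that \eqref{eq:test} fails for the given $A$ and $s$ with probability at most $2\exp(-\delta^2\lambda k/3)\le2n^{-6k}$.

There are at most $n^{2k}$ sets $A$ of size $k$. Every $b_f$ is one of the at most $n^2$ loads, so each $A$ gives at most $n^2$ distinct non-empty sets $F(A,s)$. The total failure probability is therefore at most
\[
 \sum_{k\ge1}n^{2k+2}\cdot2n^{-6k}=\frac{2n^2}{n^4-1}\le\frac3{n^2}.
\]

Now assume that \eqref{eq:test} holds for all $A$ and $s$, and take any $y\ge0$. For $s,t\ge0$, let
\[
 A_{s,t}=\{e\in C(F):\ell_e>s\ \text{ and }\ y_e>t\}.
\]
If $b_f>s$, then every pair in $C(f)$ has load greater than $s$. Consequently,
\[
 f\in F(A_{s,t},s)\quad\Longleftrightarrow\quad b_f>s\ \text{ and }\ y(f)>t .
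\]
Put $A=A_{s,t}$ in \eqref{eq:test} and integrate over $(s,t)\in[0,\infty)^2$. A hyperarc $f$ is counted on a rectangle of area $b_f\,y(f)$, which cancels the denominator $b_f$. A pair $e$ is counted in $|A_{s,t}|$ on a rectangle of area $\ell_ey_e$. By the triangle inequality for integrals, we obtain \eqref{eq:sampling}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $m>n^2$. Set $\ztl_f=0$ for $f\notin\Ftl$. Hyperarcs with $p_f=1$ cause no error, so let $F'=\{f\in F:p_f<1\}$. By the second property in Lemma~\ref{lem:loads}, we can apply Lemma~\ref{lem:sampling} to $(V,F',z)$ with the final loads and $\delta=\eps/3$. By the first property, with probability at least $1-3/n^2$,
\[
 |Q_{\Htl}(y)-Q_H(y)|\le\frac\eps3\bigl(Q_H(y)+2Q_H(y)\bigr)=\eps\,Q_H(y)\qquad\text{for all }y\ge0 .
\]
By the third property, $\mathbb E|\Ftl|\le\mu:=\lambda n^2\log_2(1+r^2)$. Proposition~\ref{prop:chernoff} gives $|\Ftl|\le2\mu=O(n^2\log n\log r/\eps^2)$ except with probability $2\exp(-\mu/3)\le1/n^2$.

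For the running time, keep the loads in an $n\times n$ array, which takes $O(n^2)=O(m)$ time to set up. Each of the two passes spends $O(|C(f)|)=O(r^2)$ time on a hyperarc $f$, so the total is $O(mr^2)$. \qed

\section{Application to the Iterative Algorithm}\label{sec:iter}

\subsection{Algorithm Description}

We recall the algorithm of \cite{OST23}. A \emph{round} with a positive integer parameter $\lambda$ visits the pairs $e\in C(F)$ one by one. Among the hyperarcs $f$ with $e\in C(f)$ that are not yet reserved, it reserves the $\lambda$ heaviest, or all of them if there are fewer. Call this set $S^e$. The hyperarcs of $S=\bigcup_eS^e$ are kept with their weights. Each remaining hyperarc is independently deleted or doubled in weight, with equal probability.

Let $m_i$ be the number of hyperarcs before round $i=0,1,\dots$. Given a target size $m^*$, put
\[
 T=\lceil\log_{4/3}(m/m^*)\rceil,\qquad \alpha_i=m_i/m^*,\qquad \eps_i=\frac{\eps}{4\log_{4/3}^2\alpha_i}.
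\]
Rounds are performed, with parameters $\lambda_i$, as long as $i<T$ and $\alpha_i\ge C_2$. We consider two settings, of which (a) is the original one:
\begin{align*}
 \text{(a)}\quad & m^*=n^2\eps^{-2}\log^3(n/\eps), & \lambda_i&=\lceil C_1\eps_i^{-2}\log^3m_i\rceil;\\
 \text{(b)}\quad & m^*=n^2\eps^{-2}\log n, & \lambda_i&=\lceil C_1\eps_i^{-2}\log n\rceil.
\end{align*}
Here $C_1\ge36$ is a constant, and $C_2\ge4$ is sufficiently large in terms of $C_1$.

The next lemma replaces the main technical lemma of \cite{OST23}. A rank-independent bound for one round is also proved, by generic chaining, in \cite[Proposition~10]{LZ26}.

\begin{lemma}\label{lem:round}
If $\delta\in(0,1)$ and $\lambda\ge36\,\delta^{-2}\log n$, then a round outputs a $\delta$-spectral sparsifier of its input with probability at least $1-3/n^2$.
\end{lemma}

\begin{proof}
Let $F'=F\setminus S$, and put $\ell_e=\sum_{g\in S^e}z_g$ for $e\in C(F')$. If $f\in F'$ and $e\in C(f)$, then $f$ was passed over when $e$ was visited, so $\ell_e\ge\lambda z_f$. Thus $\ztl_f\le2z_f\le b_f/(\lambda/2)$, and Lemma~\ref{lem:sampling} applies to $(V,F',z)$ with parameter $\lambda/2$. The sets $S^e$ are disjoint, and $y_e\le y(g)$ for $g\in S^e$. Hence $\sum_e\ell_ey_e\le\sum_{g\in S}z_g\,y(g)$, and the right-hand side of \eqref{eq:sampling} is at most $\delta Q_H(y)$.
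\end{proof}

\subsection{Proof of Theorem~\ref{thm:iter}}

It remains to add up the rounds, which we do as in \cite{OST23}. In both settings $m^*\ge n^2/4$. So whenever round $i$ is performed, we have $m_i\ge n^2$, $\eps_i<1$, and $\lambda_i\ge36\,\eps_i^{-2}\log n$. Moreover, $\log m_i=\log\alpha_i+\log m^*=O(\log\alpha_i\cdot\log(n/\eps))$. In both settings the number of reserved hyperarcs is therefore at most
\[
 \lambda_in^2=O(C_1m^*\log^7\alpha_i),
\]
which is at most $\alpha_im^*/8=m_i/8$ if $C_2$ is large enough. By Proposition~\ref{prop:chernoff} with $\mu=m_i/2$ and $\delta=1/4$, at most $5m_i/8$ other hyperarcs survive, except with probability $2\exp(-m_i/96)=O(1/n^2)$.

Together with Lemma~\ref{lem:round}, this shows that, conditionally on the earlier rounds, round $i$ outputs an $\eps_i$-spectral sparsifier of its input with $m_{i+1}\le3m_i/4$, with probability $1-O(1/n^2)$. Since $m\le4^n$, there are $O(n)$ rounds. So all rounds succeed in this sense with probability $1-O(1/n)$. Assume that they do, and let $k$ be their number.

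At termination, either $m_k<C_2m^*$, or $k\ge T$ and $m_k\le(3/4)^km\le m^*$. This proves the size bounds. For $1\le j\le k$ we have $\alpha_{k-j}\ge(4/3)^{j-1}C_2\ge(4/3)^j$, so $\sum_i\eps_i\le\frac\eps4\sum_{j\ge1}j^{-2}<\eps/2$. It follows that $\prod_i(1-\eps_i)\ge1-\eps$ and $\prod_i(1+\eps_i)\le\exp(\eps/2)\le1+\eps$, so the output is an $\eps$-spectral sparsifier of $H$.

Finally, round $i$ lists the hyperarcs of every pair in $O(n^2+m_ir^2)=O(m_ir^2)$ time. It finds the sets $S^e$ within the same bound by linear-time selection~\cite{BFPRT73}. As $\sum_im_i\le4m$, the total time is $O(mr^2)$. \qed

\end{document}
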